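# Recognizing t-perfect graphs and exact cycle relaxations of stable multi-sets is coNP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cycle inequalities are the basic cutting planes for stable sets and stable multi-sets, and they can be separated in polynomial time. In this paper, we show that it is coNP-complete to decide whether they complete the description of the integer polytope. For stable sets, this is the recognition problem for t-perfect graphs.

The first part deals with stable sets. Recognizing t-perfect graphs is coNP-complete even for graphs of maximum degree 4 that become bipartite by deleting two edges. Recognizing strongly t-perfect graphs and recognizing h-perfect graphs are coNP-hard. Moreover, for every $\varepsilon>0$, it is NP-hard to distinguish strongly t-perfect graphs on $n$ vertices from graphs whose linear relaxation has Chvátal rank at least $n^{1/2-\varepsilon}$.

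The second part deals with general vertex and edge bounds. Here the problem is strongly coNP-complete on planar graphs of maximum degree 3. For bounds encoded in binary, it is coNP-complete at treewidth 3. The same holds for deciding whether the linear relaxation itself is integral, with treewidth 2 in place of 3.

*Keywords:* stable multi-sets, t-perfect graphs, cycle inequalities, Chvátal rank, computational complexity

*Mathematics Subject Classification:* 90C57, 90C27, 05C17, 68Q17

Koster and Zymolka [20, 21] introduced stable multi-sets and studied their cycle inequalities. They showed that these inequalities can be separated in polynomial time, so the stable multi-set problem is polynomial time solvable whenever the cycle relaxation equals the integer polytope. This raises the question of how such instances can be recognized. If all bounds are 1, they are the *t-perfect* graphs, which go back to Chvátal [6]. To the best of our knowledge, the complexity of recognizing these graphs has been open. We show that both problems are coNP-complete.

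Section 1 discusses earlier work and summarizes the results. After definitions and preliminaries in Section 2, we treat stable sets in Section 3 and general bounds in Section 4. Section 5 contains concluding remarks.

## 1 Exact relaxations

We call a relaxation *exact* if it coincides with the convex hull of its integer points.

### 1.1 Earlier work

Exactness is well understood if it is required for all bounds on a given graph. Gerards and Schrijver [15] proved that the cycle relaxation is exact for all bounds if the graph has no odd $K_4$ subdivision. Gijswijt and Schrijver [17] extended this to graphs without a bad $K_4$ subdivision, i.e., without a $K_4$ subdivision that fails to be t-perfect. These are the graphs all of whose subgraphs are t-perfect, and Gerards and Shepherd [16] showed how to recognize them in polynomial time. For the corresponding property of general matrices, see Del Pia [9].

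For a single instance, much less is known. Recognizing t-perfect graphs belongs to coNP, cf. Schrijver [26, Chapter 68]. It is polynomial for claw-free graphs (Bruhn and Schaudt [4]) and for $P_5$-free graphs (Bruhn and Fuchs [3]). The analogous problem for clique inequalities is the recognition of perfect graphs, which is polynomial as well [5].

Hardness is known for other families of polyhedra. Deciding integrality is coNP-complete in general [23], and Ding, Feng, and Zang [11] proved this for fractional edge cover polyhedra. Cornuéjols and Li [8] showed that it is hard to decide whether the Chvátal closure of a general polyhedron equals its integer hull.

### 1.2 Summary of the results

For stable sets, we prove the following.

(i) Recognizing t-perfect graphs is coNP-complete, even for graphs of maximum degree 4 that become bipartite by deleting two edges (Theorem 3.6). If deleting one edge suffices, the graph is always t-perfect [12].

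(ii) Membership is coNP-hard for every graph class that contains the strongly t-perfect graphs and excludes all induced totally odd subdivisions of some fixed graph (Corollary 3.7).

(iii) For every $\varepsilon>0$, it is NP-hard to distinguish Chvátal rank at most 1 from Chvátal rank at least $n^{1/2-\varepsilon}$. An exponential gap holds for the extension complexity of the stable set polytope (Theorem 3.8).

For general bounds, we prove the following (Theorem 4.3).

(iv) Exactness of the cycle relaxation and exactness of the linear relaxation are both strongly coNP-complete on planar graphs of maximum degree 3. With bounds encoded in binary, they are coNP-complete at treewidth 3 and 2, respectively. For smaller treewidth, the respective relaxation is always exact.

The proofs for stable sets rest on one observation. A strongly t-perfect graph can contain two vertices for which it is hard to decide whether an induced odd path joins them. If there is no such path, copies of the graph can be glued along these two vertices in any pattern, and strong t-perfection is preserved. If there is such a path, the pattern itself appears as a face of the relaxation.

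## 2 Definitions and preliminaries

Graphs are simple unless stated otherwise. An instance $(G,\alpha,\beta)$ consists of a graph $G=(V,E)$ with positive integers $\alpha_v$ for $v\in V$ and $\beta_{vw}$ for $vw\in E$. We do not require instances to be irreducible in the sense of [20]. The *linear relaxation* is

$$T_{LP}=\{x\in\mathbb R^V \mid 0\le x_v\le\alpha_v\ \ \forall v\in V,\quad x_v+x_w\le\beta_{vw}\ \ \forall vw\in E\}.$$

Its integer points are the *stable multi-sets*, and their convex hull is $T_{IP}$. For a cycle $C$ with edge bound sum $\beta(C)$, the *cycle inequality* is

$$\sum_{v\in C}x_v\le\left\lfloor\tfrac12\beta(C)\right\rfloor. \tag{1}$$

The *cycle relaxation* $T_{CY}$ consists of the points of $T_{LP}$ that satisfy all inequalities (1). It is the Chvátal closure of $T_{LP}$, see [15] and [21, Section 2]. Thus $T_{CY}=T_{IP}$ if and only if $T_{LP}$ has Chvátal rank at most 1.

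If only a graph is specified, as in $T_{LP}(G)$, all bounds are 1. The graph $G$ is *t-perfect* if $T_{CY}(G)=T_{IP}(G)$. It is *h-perfect* if equality holds after the clique inequalities are added. The two notions coincide for graphs without a clique of size 4. The point with all coordinates $\frac13$ shows that $K_4$ is not t-perfect.

For $c\in\mathbb N_0^V$, let $z(G,c)$ be the maximum weight of a stable set. A *$c$-cover* is a family of vertices, edges, and odd cycles, with repetitions allowed, that contains each vertex $v$ at least $c_v$ times. Vertices and edges have cost 1, and an odd cycle $C$ has cost $(|C|-1)/2$. As in [26], we call $G$ *strongly t-perfect* if for each $c\in\mathbb N_0^V$ there is a $c$-cover of cost $z(G,c)$. Such a cover is a dual solution for $T_{CY}(G)$, so strongly t-perfect graphs are t-perfect.

Gerards [14] proved that a graph is strongly t-perfect if it contains no $K_4$ subdivision in which all four triangles have become odd cycles. No vertex of such a subdivision lies on all four cycles. This gives the following special case, whose t-perfect version is due to Fonlupt and Uhry [12].

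**Theorem 2.1 ([14])** *If $G-w$ is bipartite for some vertex $w$, then $G$ is strongly t-perfect.*

Membership in coNP follows from the separation algorithm.

**Lemma 2.2** *Deciding whether $T_{LP}=T_{IP}$ and deciding whether $T_{CY}=T_{IP}$ both belong to coNP.*

**Proof.** Either relaxation differs from $T_{IP}$ if and only if it has a fractional extreme point. A certificate consists of such a point together with $|V|$ linearly independent defining inequalities that it satisfies at equality. It has polynomial size. Membership of the point in $T_{LP}$ is checked directly, and membership in $T_{CY}$ by the polynomial time algorithm of [21, Theorem 3.14]. ■

To show that a relaxation is not exact, we pass to a face. Let $F$ be a graph with $V(F)\subseteq V$. We say that an instance *exposes* $F$ if $T_{LP}$ has a face $\Phi$ with two properties:

- the projection of $\Phi$ onto the coordinates in $V(F)$ is $T_{LP}(F)$;
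- on $\Phi$, every other coordinate is an affine function of these coordinates with integer coefficients.

**Lemma 2.3** *If an instance exposes $F$, then the Chvátal rank of $T_{LP}$ is at least that of $T_{LP}(F)$, and $T_{IP}(F)$ is a projection of a face of $T_{IP}$. In particular, $T_{LP}\ne T_{IP}$ for $F=K_3$, and $T_{CY}\ne T_{IP}$ for $F=K_4$.*

**Proof.** The projection is a bijection from $\Phi$ to $T_{LP}(F)$. It and its inverse are affine maps with integer coefficients, so they preserve integer points and Chvátal cuts. The integer hull of $\Phi$ is the face $\Phi\cap T_{IP}$ of $T_{IP}$. The Chvátal closure of a face of a rational polyhedron is the intersection of that face with the closure of the polyhedron [25, Section 23.1]. Applying this repeatedly gives the claim on the rank. ■

A *totally odd subdivision* of $F$ is obtained by replacing each edge by a path with an odd number of edges, possibly one. The next lemma is a form of the well-known reduction by t-contractions, cf. [16].

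**Lemma 2.4** *If $G$ contains a totally odd subdivision of $F$ as an induced subgraph, then $G$ exposes $F$.*

**Proof.** Set $x_v=0$ for all vertices outside the subdivision. On each path that replaces an edge $uv$, traversed from $u$ to $v$, require all edge inequalities except the last to hold at equality. The values on the inner vertices then alternate between $1-x_u$ and $x_u$, and the last edge inequality reads $x_u+x_v\le1$. All remaining inequalities follow from the bounds $0\le x_u\le 1$ for $u\in V(F)$. ■

## 3 Results for stable sets

In Section 3.1, we show that gluing along even pairs preserves strong t-perfection. Section 3.2 encodes satisfiability in the question whether two vertices form an even pair. Sections 3.3 and 3.4 combine the two constructions.

### 3.1 Gluing along even pairs

Two non-adjacent vertices form an *even pair* if every induced path between them has an even number of edges. Even pairs were used by Fonlupt and Uhry [12] to preserve perfection. Compositions of stable set polytopes along two vertices were studied by Barahona and Mahjoub [1].

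Let $u,v$ be non-adjacent vertices of a graph $D$, and let the other vertices carry weights. For $i,j\in\{0,1\}$, consider the stable sets $S$ with $|S\cap\{u\}|=i$ and $|S\cap\{v\}|=j$. Let $g(i,j)$ be the maximum weight of $S\setminus\{u,v\}$ over these sets. The usual exchange argument gives:

**Lemma 3.1** *If $u,v$ form an even pair, then $g(1,0)+g(0,1)\le g(0,0)+g(1,1)$.*

**Proof.** Let $S$ and $S'$ attain $g(1,0)$ and $g(0,1)$. Their symmetric difference induces a bipartite graph with $u$ and $v$ on opposite sides. A shortest path from $u$ to $v$ in this graph would be induced and odd. Hence $u$ and $v$ lie in different components.

Exchange $S$ and $S'$ on the component of $v$. This gives two stable sets of the same total weight, one containing both $u$ and $v$, and the other containing neither. ■

Now let $F$ be a loopless graph, with parallel edges allowed. For each edge $e=uv$ of $F$, let $D_e$ be a graph with $V(D_e)\cap V(F)=\{u,v\}$. Assume that these graphs are disjoint outside $V(F)$. Their *composition along $F$* is their union together with the vertices of $F$. The edges of $F$ are not included.

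The proof of the next proposition uses the standard representation of supermodular quadratic functions by cuts, cf. Picard and Ratliff [24].

**Proposition 3.2** *Suppose that for each edge $e=uv$ of $F$, the graph $D_e$ is strongly t-perfect and has $u,v$ as an even pair. Then the composition $G$ along $F$ is strongly t-perfect.*

**Proof.** Let $c\in\mathbb N_0^{V(G)}$, and orient the edges of $F$ arbitrarily. For an edge $e$ directed from $u$ to $v$, let $g_e$ be the function defined above for $D_e$ and the weights $c$. There are integers $\gamma_e,\lambda_{e,u},\lambda_{e,v},\kappa_e$ such that

$$g_e(x_u,x_v)=\gamma_e+\lambda_{e,u}x_u+\lambda_{e,v}x_v-\kappa_e\,x_u(1-x_v)$$

for all $x_u,x_v\in\{0,1\}$. Lemma 3.1 states that $\kappa_e\ge0$. For $v\in V(F)$, put $d_v=c_v+\sum_{e\ni v}\lambda_{e,v}$. Then

$$z(G,c)=\sum_e\gamma_e+\max_{S\subseteq V(F)}\big(d(S)-\kappa(\delta^+(S))\big),$$

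where $\delta^+(S)$ is the set of edges leaving $S$.

Give each edge $e$ the capacity $\kappa_e$. Add a source with an arc of capacity $d_v$ to each $v$ with $d_v>0$. Add a sink with an arc of capacity $-d_v$ from each $v$ with $d_v<0$. Write $d_v^+=\max\{0,d_v\}$. The cut whose source side meets $V(F)$ in $S$ has capacity

$$\sum_vd_v^+-\big(d(S)-\kappa(\delta^+(S))\big).$$

Let $f$ be an integer maximum flow, and let $n_v$ be its net outflow from $v$ on the edges of $F$. The number $n_v$ lies between $0$ and $d_v$, and the flow has value $\sum_{v:\,d_v>0}n_v$. The max-flow min-cut theorem therefore gives

$$z(G,c)=\sum_e\gamma_e+\sum_{v\in V(F)}(d_v-n_v)^+. \tag{2}$$

For an edge $e$ directed from $u$ to $v$, define integer weights $c^e$ on $D_e$ by

$$c^e_u=f_e-\lambda_{e,u},\qquad c^e_v=-f_e-\lambda_{e,v},$$

and by $c^e=c$ on the other vertices. Among the stable sets of $D_e$ with prescribed $x_u,x_v$, the maximum $c^e$-weight is

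$$\gamma_e+f_e(x_u-x_v)-\kappa_e\,x_u(1-x_v).$$

Since $0\le f_e\le\kappa_e$, this is at most $\gamma_e$, with equality for $x_u=x_v=0$. Raising negative weights to zero does not change the maximum weight of a stable set. Hence $D_e$ has a family of vertices, edges, and odd cycles of cost $\gamma_e$ that contains each vertex $y$ at least $c^e_y$ times.

Take the union of these families. It contains each vertex $y\notin V(F)$ at least $c_y$ times. It contains each $v\in V(F)$ at least

$$\sum_{e\ni v}c^e_v=c_v-(d_v-n_v)$$

times. Adding $(d_v-n_v)^+$ copies of each $v\in V(F)$ yields a $c$-cover. By (2), its cost is $z(G,c)$. ■

### 3.2 Encoding satisfiability

Bienstock [2] proved that deciding whether two vertices are joined by an induced odd path is NP-complete. We need a version in which the graph becomes bipartite by deleting one edge. The construction below adapts his idea of two parallel tracks that control each other by chords. Related variants appear in [10, 22]. We give a complete proof.

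Let $\varphi$ be a formula in conjunctive normal form with $r\ge1$ clauses of three literals each. An *occurrence* is a position of a literal in a clause. A *conflict* is a pair of occurrences of complementary literals. Number the conflicts $1,\dots,s$, and put $\ell=4s+2$. The graph $D(\varphi)$ is constructed in four steps.

(i) For each occurrence $o$, take two paths $P_o=p_o^1\dots p_o^\ell$ and $Q_o=q_o^1\dots q_o^\ell$.

(ii) For each clause $i$, take vertices $u_i,v_i,u_i',v_i'$. For each occurrence $o$ in this clause, add the edges
$$u_ip_o^1,\quad p_o^\ell v_i,\quad u_i'q_o^1,\quad q_o^\ell v_i'.$$
For each ordered pair of distinct occurrences $o,o'$ in this clause, add the *cross edges* $p_o^1q_{o'}^1$ and $p_o^\ell q_{o'}^\ell$.

(iii) Add the edges $v_iu_{i+1}$ and $v_i'u_{i+1}'$ for $i<r$. Take new vertices $a,b,b',w$, and add the edges
$$au_1,\quad bb',\quad b'u_1',\quad v_rw,\quad v_r'w.$$

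(iv) For conflict number $h$, with its occurrences $o,o'$ in any order, add all four *conflict edges* between
$$\{p_o^{4h-2},\,q_o^{4h-1}\}\quad\text{and}\quad\{p_{o'}^{4h-1},\,q_{o'}^{4h}\}.$$
We call each of these two sets a *link*.

The links are pairwise disjoint and consist of inner vertices of the paths. The links of an occurrence $o$ appear in the same order on $P_o$ and on $Q_o$.

**Lemma 3.3** *The graph $D(\varphi)$ is triangle-free and has maximum degree 4. The vertices $a,b$ have degree 1. Deleting the edge $v_rw$ leaves a bipartite graph with $a$ and $b$ on the same side. A path from $a$ to $b$ is odd if and only if it contains $w$.*

**Proof.** The degrees follow from the construction. Color $p_o^k$ with $k\bmod2$ and $q_o^k$ with $(k+1)\bmod 2$. Give color 0 to $u_i,v_i',b'$ and color 1 to $v_i,u_i',a,b,w$. In step (iv), the first link has color 0 and the second has color 1. Since $\ell$ is even, $v_rw$ is the only edge whose ends have the same color.

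A path from $a$ to $b$ is thus odd if and only if it uses this edge, that is, if and only if it contains $w$. A triangle would also have to contain $w$, but the two neighbors of $w$ are non-adjacent. ■

By Theorem 2.1, $D(\varphi)$ is strongly t-perfect for every formula $\varphi$.

**Lemma 3.4** *The graph $D(\varphi)$ has an induced odd path from $a$ to $b$ if and only if $\varphi$ is satisfiable.*

**Proof.** Given a satisfying assignment, choose an occurrence $o_i$ of a true literal in each clause $i$. The two paths

$$a\,u_1P_{o_1}v_1\,u_2P_{o_2}v_2\cdots u_rP_{o_r}v_r\qquad\text{and}\qquad b\,b'\,u_1'Q_{o_1}v_1'\,u_2'Q_{o_2}v_2'\cdots u_r'Q_{o_r}v_r' \tag{3}$$

together with $w$ form an odd path from $a$ to $b$. No cross edge or conflict edge has both ends on it, so it is induced.

Conversely, let $R$ be an induced odd path from $a$ to $b$. By Lemma 3.3, it contains $w$. Let $R_1$ and $R_2$ be the two paths of $R-w$, traversed from $a$ and from $b$, respectively. Each of them ends in $v_r$ or $v_r'$. Since $R$ is induced,

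$$\text{no vertex of $R_1$ is equal or adjacent to a vertex of $R_2$.} \tag{4}$$

We first show that the two paths cannot leave an occurrence halfway.

*Claim.* Suppose that one of $R_1,R_2$ runs along an end edge of $P_o$ towards the other end of $P_o$. Suppose that the other runs along the corresponding end edge of $Q_o$ in the same direction. Then both follow these paths up to their other ends.

Inner vertices outside links have degree 2. Hence both paths reach their vertex of the next link of $o$, if there is one. The two further neighbors of these vertices are adjacent to both of them. By (4), they lie on neither $R_1$ nor $R_2$. So both paths continue along $P_o$ and $Q_o$, and the claim follows by induction on the links.

We now show, clause by clause, that $R_1$ and $R_2$ have the form (3). Suppose that they have followed this form up to $u_i$ and $u_i'$. This is true for $i=1$. Their next vertices are $p_o^1$ and $q_{o'}^1$ for occurrences $o,o'$ in clause $i$. By (4) and the cross edges, $o=o'$.

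The cross edges at $p_o^1$ lead to neighbors of $u_i'$, and those at $q_o^1$ lead to neighbors of $u_i$. By (4), none of them is used. By the claim, $R_1$ and $R_2$ follow $P_o$ and $Q_o$ up to $p_o^\ell$ and $q_o^\ell$.

The next vertex of $R_1$ is $v_i$ or some $q_{o'}^\ell$ with $o'\ne o$. The next vertex of $R_2$ is $v_i'$ or some $p_{o''}^\ell$ with $o''\ne o$. By (4), only two combinations are possible: $(v_i,v_i')$, or $(q_{o'}^\ell,p_{o'}^\ell)$ for a common $o'\ne o$.

Consider the second combination. Every neighbor of $q_{o'}^\ell$ other than $p_o^\ell$ and $q_{o'}^{\ell-1}$ is adjacent to $q_o^\ell$, which lies on $R_2$. Thus $R_1$ continues backwards along $Q_{o'}$. In the same way, $R_2$ continues backwards along $P_{o'}$. By the claim, $R_1$ reaches $q_{o'}^1$. This vertex is adjacent to $u_i'$, which contradicts (4).

So the paths reach $v_i$ and $v_i'$. For $o'\ne o$, the vertex $p_{o'}^\ell$ is adjacent to $q_o^\ell$, and $q_{o'}^\ell$ is adjacent to $p_o^\ell$. By (4), neither path turns back into clause $i$. They proceed to $u_{i+1}$ and $u_{i+1}'$, or end if $i=r$. This establishes the form (3).

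Finally, a conflict between two of the occurrences $o_1,\dots,o_r$ would give an edge between $R_1$ and $R_2$. Hence their literals can be made true simultaneously, and $\varphi$ is satisfiable. ■

### 3.3 Recognition of t-perfect graphs

For a graph $F$, let $G(F,\varphi)$ be the composition along $F$ in which each $D_e$ is a copy of $D(\varphi)$, with $a$ and $b$ identified with the ends of $e$. It can be constructed in time polynomial in the sizes of $F$ and $\varphi$.

**Theorem 3.5** *If $\varphi$ is unsatisfiable, then $G(F,\varphi)$ is strongly t-perfect. If $\varphi$ is satisfiable, then $G(F,\varphi)$ contains an induced totally odd subdivision of every subgraph of $F$.*

**Proof.** In the first case, $a,b$ form an even pair by Lemma 3.4, and Proposition 3.2 applies.

In the second case, take the vertices of the given subgraph. For each of its edges, add an induced odd path in the corresponding copy of $D(\varphi)$. Different copies meet only in $V(F)$, and the vertices of $V(F)$ are pairwise non-adjacent in $G(F,\varphi)$. So the resulting subdivision is induced. ■

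This settles the recognition problem.

**Theorem 3.6** *Recognizing t-perfect graphs is coNP-complete. This remains true on each of the following classes:*

(i) *triangle-free graphs of maximum degree 4;*

(ii) *graphs of maximum degree 4 that become bipartite by deleting two edges.*

*On both classes, recognizing strongly t-perfect graphs and recognizing h-perfect graphs are coNP-hard.*

**Proof.** Membership in coNP is Lemma 2.2. We reduce from 3-satisfiability [13].

For (i), take $G=G(K_4,\varphi)$. It belongs to this class by Lemma 3.3. If $\varphi$ is unsatisfiable, $G$ is strongly t-perfect. Otherwise, $G$ exposes $K_4$ by Theorem 3.5 and Lemma 2.4. It is then not t-perfect by Lemma 2.3.

For (ii), add to $D(\varphi)$ two adjacent vertices $y,z$, and join each of them to $a$ and $b$. The resulting graph $G$ has maximum degree 4, and deleting $yz$ and $v_rw$ makes it bipartite. It is the composition of $D(\varphi)$ and the graph on $\{a,b,y,z\}$ along two parallel edges. The latter graph is strongly t-perfect by Theorem 2.1, and $a,b$ form an even pair in it.

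If $\varphi$ is unsatisfiable, $G$ is therefore strongly t-perfect by Proposition 3.2. Otherwise, an induced odd path from $a$ to $b$ forms, together with $y$ and $z$, an induced totally odd subdivision of $K_4$. So $G$ is not t-perfect.

In both constructions, $G$ has no clique of size 4. Hence t-perfection, strong t-perfection, and h-perfection of $G$ are each equivalent to unsatisfiability of $\varphi$. ■

By Theorem 2.1, the number of edges in (ii) cannot be reduced. Theorem 3.5 also applies to much larger classes of graphs.

**Corollary 3.7** *Let $\mathcal C$ be a graph class that contains all strongly t-perfect graphs. Suppose there is a graph $F$ such that no member of $\mathcal C$ contains an induced totally odd subdivision of $F$. Then deciding membership in $\mathcal C$ is coNP-hard.*

**Proof.** By Theorem 3.5, $G(F,\varphi)\in\mathcal C$ if and only if $\varphi$ is unsatisfiable. ■

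For example, fix $k\ge1$ and let $\mathcal C$ consist of the graphs for which $T_{LP}(G)$ has Chvátal rank at most $k$. Graphs $F$ of larger rank exist [7]. By Lemmas 2.3 and 2.4, the corollary applies.

### 3.4 Chvátal rank and extension complexity

By letting $F$ grow with the formula, we obtain a large gap. The *extension complexity* of a polytope is the minimum number of facets of a polytope that projects onto it. It does not increase when passing to a face or a projection. For t-perfect graphs on $n$ vertices, $T_{IP}(G)$ has extension complexity $\mathcal O(n^3)$, as shown by Yannakakis [27].

We use two known lower bounds. There is a constant $\delta>0$ such that, for all sufficiently large $N$:

- some graph $F_1$ on $N$ vertices has a linear relaxation of Chvátal rank at least $\delta N$ (Chvátal, Cook, and Hartmann [7]);
- some graph $F_2$ on $N$ vertices has a stable set polytope of extension complexity at least $2^{\delta N/\log N}$ (Göös, Jain, and Watson [18]).

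**Theorem 3.8** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a graph $G$ on $n$ vertices:*

(i) *$G$ is strongly t-perfect, so $T_{LP}(G)$ has Chvátal rank at most 1 and $T_{IP}(G)$ has extension complexity $\mathcal O(n^3)$;*

(ii) *$T_{LP}(G)$ has Chvátal rank at least $n^{1/2-\varepsilon}$, and $T_{IP}(G)$ has extension complexity at least $2^{n^{1/2-\varepsilon}}$.*

**Proof.** We may assume $\varepsilon<\frac12$. Choose an integer $k$ with $(2+1/k)(\frac12-\varepsilon)<1$. Put $N=|V(D(\varphi))|^k$ and $G=G(K_N,\varphi)$. This graph has polynomial size, and $n\le N^{2+1/k}$. For all sufficiently large formulas, $\delta N/\log N\ge n^{1/2-\varepsilon}$.

If $\varphi$ is unsatisfiable, (i) holds by Theorem 3.5. Otherwise, $G$ exposes every graph on $N$ vertices by Theorem 3.5 and Lemma 2.4. Applying Lemma 2.3 to $F_1$ and $F_2$ gives (ii). ■

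Note that the reduction does not have to construct $F_1$ or $F_2$.

## 4 Results for stable multi-sets

For stable sets, every chord makes a cycle inequality redundant. For stable multi-sets, this depends on the edge bounds [21, Section 3.3]. This freedom yields hardness on much simpler graphs. It also yields hardness for the linear relaxation, whose exactness for stable sets just means that the graph is bipartite.

### 4.1 Construction

We reduce from the following problem.

**Selection**

*Instance:* Stages $1,\dots,r$ with two options each, a size $d_o\in\mathbb N_0$ for each option $o$, a target $t\in\mathbb N_0$, and $s$ conflicts, each a pair of options from different stages.

*Question:* Can one choose an option from each stage so that no two chosen options are in conflict and their sizes add up to $t$?

Put $L=2s+3$, $K=1+\sum_od_o$, and $M=3K+1$. For stage $i$, take vertices $u_i,v_i$ and join them by two internally disjoint paths with $L$ edges each, one for each option. Take vertices $a,b$, and add the edges $au_1$, $v_rb$, and $v_iu_{i+1}$ for $i<r$. We call all these edges *chain edges*. They form a bipartite graph with $a$ and $b$ on opposite sides.

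For each conflict, add a *conflict edge* between inner vertices of the two option paths, as follows. Order the conflicts at each option in any way. The $j$-th conflict is attached at distance $2j-1$ from $u_i$ if the option belongs to the earlier of the two stages, and at distance $2j$ otherwise. The conflict edges then form a matching, and the graph remains bipartite.

We set $\alpha_a=\alpha_b=1$, and $\alpha_v=M+K$ for all other vertices. The edge bounds are:

| edge | bound |
|---|---|
| $au_1$ | $M+1$ |
| $v_rb$ | $M+1+t$ |
| first edge of the path of option $o$, seen from $u_i$ | $2M+1+d_o$ |
| every other chain edge | $2M+1$ |
| conflict edge | $M+K$ |

The instance $I_1$ arises by adding a vertex $y$ adjacent to $a$ and $b$. The instance $I_2$ arises from $I_1$ by adding a vertex $z$ adjacent to $a$, $b$, and $y$. All new vertices and edges get bound 1. Both graphs have maximum degree 3.

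A choice of options determines a path of chain edges from $a$ to $b$. Suppose that all its edges except possibly $v_rb$ are *tight*, i.e., their inequalities hold at equality. Then the values on its inner vertices are alternately

$$M+1-x_a-\sigma\qquad\text{and}\qquad M+x_a+\sigma, \tag{5}$$

where $\sigma$ is the total size of the options entered so far. The second expression applies to $v_r$. If the chosen options have total size $\sigma^*$, the inequality of the edge $v_rb$ thus reads

$$x_a+x_b\le1+t-\sigma^*. \tag{6}$$

**Lemma 4.1** *If the answer to Selection is yes, then $I_1$ exposes $K_3$ and $I_2$ exposes $K_4$.*

**Proof.** Take a conflict-free choice with $\sigma^*=t$. Consider the face on which the inner vertices of all other option paths have value 0, and all edges of the chosen path except $v_rb$ are tight.

For $0\le x_a\le1$, the values (5) lie between $0$ and $M+K$. Every edge other than $v_rb$ that is incident with an inner vertex of an unchosen option path has an end of value 0 and a bound of at least $M+K$. This includes all conflict edges. So these inequalities and the vertex bounds on the chain hold automatically.

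By (6), the edge $v_rb$ gives $x_a+x_b\le1$. What remains is the linear relaxation of the complete graph on $\{a,b,y\}$ or on $\{a,b,y,z\}$, respectively. ■

**Lemma 4.2** *If the answer to Selection is no, then $T_{LP}(I_1)=T_{IP}(I_1)$ and $T_{CY}(I_2)=T_{IP}(I_2)$.*

**Proof.** Suppose that $x$ is a fractional extreme point of $T_{LP}(I_1)$. A tight edge with one fractional end has two fractional ends. Consider the graph formed by the fractional vertices and the tight edges between them. If it were bipartite, we could add a small amount of either sign on one side and subtract it on the other, which contradicts extremality. Hence there is an odd cycle $C$ of tight edges on which $x$ is fractional. Since deleting $y$ leaves a bipartite graph, $C$ contains $y$.

Every vertex other than $a,b$ that is incident with a tight chain edge has value greater than $M-K$. Since $2(M-K)>M+K$, it follows that

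$$\text{no conflict edge has both ends incident with tight chain edges.} \tag{7}$$

The conflict edges form a matching and avoid $a,b,y$. If one of them lay on $C$, both adjacent edges of $C$ would be chain edges, contradicting (7). Thus $C-y$ is the path of a choice of options. By (7) again, this choice is conflict-free.

The alternating sum of the edge equations along $C$ shows that $2x_y$ is an integer. Hence $x_y=\frac12$, and so $x_a=x_b=\frac12$. Since (6) holds at equality, $\sigma^*=t$. This contradicts the assumption and proves the first statement.

Now let $x\in T_{CY}(I_2)$. Define $x'$ on $I_1$ by $x_y'=x_y+x_z$, leaving the other coordinates unchanged. The edge $yz$ and the cycle inequalities of the triangles $ayz$ and $byz$ show that $x'\in T_{LP}(I_1)$. By the first statement, $x'$ is a convex combination of stable multi-sets of $I_1$.

In each of them that uses $y$, we may use $z$ instead and obtain a stable multi-set of $I_2$. Splitting its coefficient in the ratio $x_y:x_z$ expresses $x$ as a convex combination of stable multi-sets of $I_2$. ■

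### 4.2 Planar graphs and small treewidth

It remains to choose suitable instances of Selection.

**Theorem 4.3** *Consider stable multi-set instances on planar graphs of maximum degree 3.*

(i) *Deciding whether $T_{LP}=T_{IP}$ and deciding whether $T_{CY}=T_{IP}$ are both coNP-complete, even if the bounds are encoded in unary.*

(ii) *If the bounds are encoded in binary, the first problem is coNP-complete for treewidth at most 2, and the second for treewidth at most 3.*

**Proof.** By Lemmas 2.3, 4.1, and 4.2, each of the equations $T_{LP}(I_1)=T_{IP}(I_1)$ and $T_{CY}(I_2)=T_{IP}(I_2)$ holds if and only if the answer to Selection is no. Membership in coNP is Lemma 2.2.

For (ii), reduce from Subset Sum [13]. Each number gives a stage whose two options have this number and 0 as sizes, and there are no conflicts. The graph of $I_1$ is series-parallel. The graph of $I_2$ has one more vertex, so its treewidth is at most 3. It is planar, since it arises from $K_4$ by replacing one edge with a two-terminal series-parallel graph.

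For (i), we start from the NP-complete problem of deciding whether a planar graph has a stable set of size $t$ [13]. In polynomial time, the graph can be drawn without crossings so that all vertices lie on a horizontal line and each edge crosses this line at most once [19]. At each crossing with the line, subdivide the edge by two consecutive vertices on the line. Each such step increases the maximum size of a stable set by exactly one. After adjusting $t$, we may therefore assume that every edge is an arc above or below the line.

Replace each vertex, from left to right, by two consecutive stages. Each stage has an upper and a lower option.

- In the first stage, the upper option is *yes* and the lower option is *no*.
- In the second stage, the upper option is *no* and the lower option is *yes*.
- The two upper options are in conflict, and so are the two lower options. Thus both stages must give the same answer.
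- The *yes* option of the first stage has size 1. The other three options have size 0.

Each arc above the line becomes a conflict between the upper *yes* options of its ends. Each arc below the line becomes a conflict between the lower *yes* options. Solutions of this Selection instance correspond to stable sets of size $t$.

Draw the option paths above and below the line as specified. On each side, the conflicts form a non-crossing system of arcs, because the additional conflicts join consecutive stages. Order the conflicts at each option as in this drawing. We obtain a plane graph with $a$ and $b$ on the outer face, so $y$ and $z$ can be added without crossings. All bounds are linear in the number of stages, as we may assume $t\le r$. ■

The treewidth bounds in (ii) cannot be reduced unless P = NP. For forests, the constraint matrix is totally unimodular. Graphs of treewidth at most 2 contain no $K_4$ subdivision, so their cycle relaxation is exact for all bounds [15, 17].

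## 5 Concluding remarks

Whether the cycle inequalities suffice for all bounds on a given graph can be decided in polynomial time [16, 17]. Whether they suffice for given bounds is coNP-complete, even if all bounds are 1. Thus t-perfect graphs differ from perfect graphs in a basic way. Unless NP = coNP, no structure theorem can provide polynomial time verifiable certificates for all t-perfect graphs. By Corollary 3.7, the same obstacle arises for every fixed number of rounds of Chvátal cuts.

Some restricted cases are not settled here. For stable sets, our construction needs vertices of degree 4 and is not planar. It leaves open the recognition of t-perfect graphs that are planar or have maximum degree 3. For stable multi-sets of bounded treewidth, our reduction uses large bounds, and it does not exclude a pseudo-polynomial algorithm.
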